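# The Fourth-Root Cost of Exact Forward Kinematics on Chains and Subcubic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Mechanics Networks (GMN; Huang et al., 2022) keep distances exact by predicting generalized coordinates and decoding them with forward kinematics. They do so for sticks and hinges, and cut larger structures into small pieces. We determine the worst-case cost, in conditioning, of keeping a large object whole. On a chain of $N$ particles, stick directions have condition number at least of order $N$. We show that the optimal order is $N^{1/4}$.

Let unit sticks form a forest with degrees at most three, whose largest tree has $N\ge3$ particles. Consider encodings of all configurations whose continuous decoder satisfies the constraints exactly and does not amplify code errors below $r$. The least Lipschitz constant of the encoder is $\Theta(1+\sqrt r\,N^{1/4}+r)$. The lower bound holds for codes of any dimension, and a linear equivariant encoder attains it.

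Our main construction removes all redundancy. For a chain whose sticks stay in a fixed cone of half-angle below $90^\circ$, we give smooth coordinates, one per degree of freedom, with bi-Lipschitz distortion $O(N^{1/4})$. This order is optimal. The mass matrix in these coordinates has condition number $O(\sqrt N)$.

## 1 Introduction

A learned simulator of a molecule or a skeleton should not stretch its bonds or bones. GMN (Huang et al., 2022) enforces such constraints by design. The network moves each structural object in generalized coordinates, and forward kinematics (FK) turns these into particle positions. For complex systems, Huang et al. select disjoint sticks and give up the other constraints. They observe that a tree such as the human skeleton also admits exact FK, computed recursively from a root. This raises the question of how large an object can be before exactness becomes expensive.

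Large objects pose two difficulties. The first is the lever-arm effect: a small error in the stick directions can move distant particles a long way. The second is curvature. The legal configurations form a curved manifold, so a preconditioner that suits one posture may fail at another. To our knowledge, it was not known how much of the lever-arm effect is due to the coordinates and how much is due to the constraints themselves.

In this paper we separate the two, for sticks of unit length.

**I. A lower bound for every encoding.** Suppose a particle of degree two or three joins two branches of at least $\ell$ particles each. At a fixed error tolerance, every encoding with a continuous exact decoder has condition number $\Omega(\ell^{1/4})$. This holds already near one stretched configuration, and for codes of any dimension.

**II. A matching equivariant encoding.** For forests of degree at most three, a linear encoder attains the lower bound up to an absolute constant, at every tolerance.

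**III. Optimal generalized coordinates.** For chains with sticks in a fixed cone of half-angle below $90^\circ$, the optimal order $N^{1/4}$ is attained with exactly one coordinate per degree of freedom.

## 2 Related Work

Several models use mechanics to structure a learned simulator. DeLaN (Lutter et al., 2019) works in generalized coordinates, whereas Finzi et al. (2020) argue for Cartesian coordinates with explicit constraints. GMN combines generalized coordinates with the equivariant message passing of EGNN (Satorras et al., 2021). In motion prediction, Pavllo et al. (2018) counter the accumulation of angular errors by a loss on positions. Topological limits on manifold-valued outputs are studied by Zhou et al. (2019) and Elamvazhuthi et al. (2026). Those limits concern the existence of continuous representations. Ours are quantitative, and arise on regions that have a global smooth chart.

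The closest results on conditioning come from multibody dynamics. Featherstone (2004) reports that the condition number of the joint-space mass matrix of a serial chain can grow like $N^4$; see also Shah & Saha (2013). Curvature generally prevents any coordinates from making this matrix the identity (Spong, 1992). Jain & Rodriguez (1995) therefore diagonalize it with quasi-velocities, which need not be derivatives of coordinates. Preston (2012) proves that the space of inextensible strings has positive, unbounded curvature. We know of no earlier work that determines the best conditioning available to actual coordinates.

We borrow several tools. The norm in Theorem 2 is a mass-matrix penalization in the sense of Plecháč & Rousset (2010), and our projection estimates follow Federer (1959). The lower bounds are width and filling arguments in the style of Gromov (1983). The recursion in Appendix C is a scalar Riccati factorization of the kind used by Jain & Rodriguez, applied to a discrete form of the tension operator studied by Preston.

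## 3 The Conditioning of Forward Kinematics

We consider particles $x_i\in\mathbb R^3$ joined by unit sticks that form a forest. Each tree is a structural object, and $N$ is the number of particles in the largest one. For an oriented stick $e=ij$, write $u_e(x)=x_i-x_j$. The legal configurations form the smooth manifold
$$\mathcal M=\{x:\ |u_e(x)|=1\text{ for every stick }e\}.$$
Only lengths are constrained, so particles may overlap. Throughout, $|\cdot|$ is the Euclidean norm of the whole vector.

### 3.1 A General Lower Bound

An **encoding of $U\subseteq\mathcal M$ with tolerance $r>0$** consists of a Lipschitz map $Q:U\to\mathbb R^k$ and a continuous map
$$\mathrm{FK}:\{q:\operatorname{dist}(q,Q(U))<r\}\to\mathcal M$$
such that
$$|\mathrm{FK}(q)-x|\le|q-Q(x)|\qquad\text{whenever }x\in U\text{ and }|q-Q(x)|<r.\tag{1}$$
Its **condition number** $\kappa$ is the Lipschitz constant of $Q$. The dimension $k$ is arbitrary.

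Eq. 1 says that a network which predicts the code with error below $r$ yields a legal configuration with no larger error. The price is that its regression target may vary $\kappa$ times faster than the positions do.

Let $o$ be a particle of degree two or three. Suppose two of the branches at $o$, called $V_+$ and $V_-$, have at least $\ell$ particles each. A **stretched configuration** $x^*\in\mathcal M$ places $o$ at the origin and each $v\in V_\pm$ at $\pm\operatorname{dist}(o,v)e_3$, where $\operatorname{dist}(o,v)$ is the graph distance. The other particles are placed in any legal way.

**Theorem 1.** *In this setting, let $U$ contain all points of $\mathcal M$ at distance less than $r$ from $x^*$. Every encoding of $U$ with tolerance $r$ satisfies*
$$\kappa\ge\max\Big\{1,\ \frac r4,\ \frac{\sqrt r\,\ell^{1/4}}4\Big\}.$$

The proof is in Appendix A. To see the exponent, take a chain and bend it at $o$, so that $o$ leaves the axis by $\rho$. The two halves approach each other by about $\rho^2$, a displacement of norm about $\rho^2\sqrt\ell$. Hence, within unit distance of $x^*$, the particle $o$ can only turn on circles of radius $O(\ell^{-1/4})$. A continuous decoder cannot fill in these circles, so the encoder must enlarge them.

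The theorem is local. It therefore also applies to decoders that depend on the current state, as in a GMN layer, by fixing that state at $x^*$.

### 3.2 An Optimal Equivariant Encoding

To attain the bound, we record both the positions and the stick vectors:
$$Q(x)=2\big(x,\ (D\,u_e(x))_e\big),\qquad D^2=r\sqrt N+r^2.\tag{2}$$
The decoder returns the legal configuration whose code is nearest to $q$.

**Theorem 2.** *For every forest of maximum degree $d_{\max}$ and every $r>0$, the nearest code in $Q(\mathcal M)$ is unique whenever $\operatorname{dist}(q,Q(\mathcal M))<r$. The resulting decoder is $1$-Lipschitz and Euclidean equivariant. This gives an encoding of $\mathcal M$ with tolerance $r$ and*
$$\kappa\le2\sqrt{1+2d_{\max}(r\sqrt N+r^2)}.$$

**Corollary 1.** *For every forest with $d_{\max}\le3$ and $N\ge3$, the infimum of $\kappa$ over encodings of $\mathcal M$ with tolerance $r$ is $\Theta(1+\sqrt r\,N^{1/4}+r)$, with absolute constants.*

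Both proofs are in Appendix B.

### 3.3 Optimal Generalized Coordinates

The code in Eq. 2 is redundant, whereas generalized coordinates are independent. Consider a single chain $x_0,\dots,x_n$, with $N=n+1$ particles and $2N+1$ degrees of freedom. Write $u_i=x_i-x_{i-1}$ and $h(p)=\sqrt{1-|p|^2}$. For $0<a<1$ define
$$U_a=\{x:\ u_i=(p_i,h(p_i)),\ p_i\in\mathbb R^2,\ |p_i|<a\text{ for all }i\}.$$
Each stick ranges independently over a cone of half-angle $\arcsin a$. The cone does not shrink with $N$.

**Theorem 3.** *Let $0<a<1$ and $N\ge3$.*

*(i) There is a smooth map $Q:U_a\to\mathbb R^{2N+1}$ such that, for all $x,x'\in U_a$,*
$$|x-x'|\le|Q(x)-Q(x')|\le C(a)N^{1/4}|x-x'|.$$

*(ii) If a smooth map $Q:U_a\to\mathbb R^{2N+1}$ satisfies $|\xi|\le|dQ(\xi)|\le\kappa|\xi|$ for all tangent vectors $\xi$, then $\kappa\ge c\sqrt a\,N^{1/4}$, where $c>0$ is absolute.*

The construction has three steps, with the details in Appendix C.

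**Blocks.** We cut the chain into blocks of length $O(N^{1/4})$ and record their endpoints and internal shapes. This leaves one redundant number per block. Correspondingly, the encoded manifold has one normal direction per block, given by a tension in that block.

**Normal displacement.** We delete as many shape coordinates as there are blocks. Their values are stored as a displacement in the normal directions, from which the decoder can recover them.

**Allocation.** Recovery requires small tensions, and displacements of long wavelength produce the largest ones. We therefore shorten the blocks toward one end of the chain, where shape coordinates then have small ranges. These coordinates are assigned to the longest wavelengths.

For unit masses, the mass matrix in coordinates $Q$ is $(dQ^{-1})^\top dQ^{-1}$. Its eigenvalues are the inverse squares of the singular values of $dQ$. Define its **spread** as the supremum of its largest eigenvalue over $U_a$, divided by the infimum of its smallest. Rescaling $Q$ leaves the spread unchanged, so Theorem 3 gives the following.

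**Corollary 2.** *For fixed $a$, the optimal spread over smooth generalized coordinates on $U_a$ is $\Theta(\sqrt N)$. In particular, there are coordinates whose mass matrix has condition number $O(\sqrt N)$ throughout $U_a$.*

## 4 Applications to Constrained Models

**Recursive kinematics.** The direct extension of GMN to a chain records one root position and all stick directions. Consider two motions of the straight chain that fix the root.

- Moving one particle sideways changes the positions and the directions at comparable speeds.
- Rotating the chain about a horizontal axis at unit angular speed changes the directions at speed $\sqrt n$ and the positions at speed $\Omega(N^{3/2})$.

Whatever weights are given to the root and to the vector of directions, $\kappa=\Omega(N)$, and the mass matrix has condition number $\Omega(N^2)$. On $U_a$, Theorem 3 reduces these orders to $N^{1/4}$ and $N^{1/2}$.

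**Kinematics decomposition.** Suppose the retained constraints form a forest of degree at most three, and fix $r$. By Corollary 1, the optimal condition number stays bounded as the system grows if and only if the objects have bounded size. Thus the small objects of GMN are necessary for uniform conditioning, although the cost of larger ones grows slowly.

**Cartesian correction layers.** One may instead predict positions and then repair the lengths. Let $\mathcal P$ be a $\lambda$-Lipschitz map from the $r$-neighborhood of $\mathcal M$ to $\mathcal M$ that fixes $\mathcal M$. Then $Q(x)=\lambda x$ and $\mathrm{FK}(q)=\mathcal P(q/\lambda)$ form an encoding with tolerance $\lambda r$. In the setting of Theorem 1, this forces $\lambda\ge r\sqrt\ell/16$.

## 5 Conclusion

For chains and subcubic trees of unit sticks, exact forward kinematics at a fixed tolerance has optimal condition number of order $N^{1/4}$. For chains in a fixed cone, independent generalized coordinates attain the same order.

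These are worst-case geometric statements. The lower bounds use stretched postures, which have overlapping particles when the two branches themselves branch. Angle limits that exclude such postures may allow better conditioning. The decoders are controlled only near the codes of legal configurations, and the constant in Theorem 3(i) is large. We do not determine the optimal order for general trees of higher degree or for closed loops.

## 6 Reproducibility Statement

The paper reports no experiments. All proofs are given in Appendices A–C.

## A The Proof of Theorem 1

We use two standard results.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **Degree modulo 2.** Let $\Omega\subset\mathcal M$ be open and relatively compact, let $f:\overline\Omega\to\mathcal M$ be continuous, and let $y\notin f(\partial\Omega)$. The degree of $f$ at $y$ is locally constant in $y$, and is invariant under homotopies that avoid $y$ on $\partial\Omega$. If $f$ is smooth and $y$ is a regular value, it is the parity of the number of preimages.

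Let $x^-$ denote $x$ with particle $o$ deleted. Let $o_\pm$ be the neighbor of $o$ in $V_\pm$. Let $\hat x$ denote $x$ with $x_o$ replaced by the midpoint of $x_{o_+}$ and $x_{o_-}$. Note that $\hat x$ depends only on $x^-$.

**Lemma 1.** *If $x\in\mathcal M$ and $|x^--(x^*)^-|\le R$, then*
$$|x-\hat x|\le\rho(R):=\min\{1,\ \sqrt R\,(2/\ell)^{1/4}\}.$$

*Proof.* Put $\sigma=2-|x_{o_+}-x_{o_-}|$. For $v\in V_+$ and $w\in V_-$, the triangle inequality along the tree gives
$$|x_v-x_w|\le\operatorname{dist}(v,w)-\sigma=|x_v^*-x_w^*|-\sigma.$$
Hence $|x_v-x_v^*|^2+|x_w-x_w^*|^2\ge\sigma^2/2$. Summing over $\ell$ disjoint pairs gives $\sigma\le R\sqrt{2/\ell}$. Finally,
$$|x-\hat x|^2=1-(1-\sigma/2)^2\le\min\{1,\sigma\}.\qquad\square$$

*Proof of Theorem 1.* Eq. 1 gives $\mathrm{FK}(Q(x))=x$ on $U$. Applying it again to two nearby points gives $\kappa\ge1$.

Set $R=r/4$ and $\rho=\rho(R)$. It suffices to show that $\kappa\rho\ge R$. Suppose instead that $\kappa\rho<R$, so that also $\rho<R$. Define
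$$\Omega=\{x\in\mathcal M:\ |x^--(x^*)^-|<R\}.$$
On $\overline\Omega$, Lemma 1 gives $|x_o-x_o^*|\le\rho+R<2R$. Thus $|x-x^*|<\sqrt5R<r$, and $\overline\Omega$ is a compact subset of $U$.

Extend $Q$ by Kirszbraun's theorem, and put
$$f_t(x)=\mathrm{FK}\big(Q((1-t)x+t\hat x)\big),\qquad x\in\overline\Omega,\quad 0\le t\le1.$$
The argument of FK is within $\kappa\rho<r$ of $Q(x)$. So $f_t$ is a continuous homotopy, $f_0$ is the inclusion, and $|f_t(x)-x|<R$. Points of $\partial\Omega$ are at distance at least $R$ from $x^*$. It follows that $f_1$ has degree $1$ at $x^*$.

On the other hand, $f_1(x)=F(x^-)$ for a continuous map $F$. Approximate $F$ uniformly by a polynomial map, and project to $\mathcal M$ through a tubular neighborhood. This gives a smooth map $\tilde f(x)=\tilde F(x^-)$ of the same degree. By Sard's theorem, choose a regular value $y$ close to $x^*$.

Let $\tilde f(x)=y$. Moving only $x_o$, perpendicularly to all sticks at $o$, gives a tangent vector in the kernel of $d\tilde f$. Since $y$ is regular, there is no such nonzero vector. Therefore $o$ has three linearly independent sticks. Reflecting $x_o$ in the plane of its three neighbors gives a different point of $\Omega$ with the same $x^-$, and hence another preimage of $y$.

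This reflection pairs up the preimages, so their number is even. That contradicts degree $1$. $\square$

## B The Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Write $Q=2W$, where $Wx=(x,(Du_e(x))_e)$. Let $\operatorname{dist}(q,Q(\mathcal M))<r$. Since $Q(\mathcal M)$ is closed, there is a nearest code $Q(x)$. Then $q/2=Wx+\nu$, where $|\nu|<r/2$ and $\nu\perp W(T_x\mathcal M)$.

The tangent space is defined by the equations $u_e(x)\cdot u_e(\xi)=0$. So there are multipliers $g_e$ with
$$\langle\nu,W\xi\rangle=\sum_eg_e\,u_e(x)\cdot u_e(\xi)\qquad\text{for all }\xi.$$
Removing $e=ij$ splits its tree into two parts. Take $\xi$ equal to $u_e(x)$ on the part containing $i$, and zero elsewhere. The right side is then $g_e$, so
$$|g_e|\le\frac r2\sqrt{N+D^2}\le\frac r2(\sqrt N+r)=\frac{D^2}2.$$
For $x'\in\mathcal M$, the unit lengths give $u_e(x)\cdot u_e(x'-x)=-\frac12|u_e(x'-x)|^2$. Therefore
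$$|\langle\nu,W(x'-x)\rangle|\le\tfrac14|W(x'-x)|^2.$$

Now let $Q(x')$ be a nearest code to a second point $q'$ of the neighborhood. Applying the last bound at both points gives
$$\tfrac12\langle q-q',W(x-x')\rangle\ge\tfrac12|W(x-x')|^2.$$
Hence $|x-x'|\le|W(x-x')|\le|q-q'|$. This proves uniqueness, the Lipschitz bound and Eq. 1.

The bound on $\kappa$ follows from $\sum_e|u_e(\xi)|^2\le2d_{\max}|\xi|^2$. A Euclidean motion acts on codes by an isometry that commutes with $Q$ and preserves $Q(\mathcal M)$. Uniqueness then gives equivariance. $\square$

*Proof of Corollary 1.* Let $o$ be a centroid of the largest tree, so that each branch at $o$ has at most $N/2$ particles. Since $N\ge3$, its degree is two or three. The second largest branch has at least $\max\{1,(N-2)/4\}\ge N/6$ particles. Now apply Theorems 1 and 2. $\square$

## C The Proof of Theorem 3

In C.1–C.4, the constants $c,C,C_1,C_2,C_3$ depend only on $a$. They do not depend on the parameters $j_0\ge8$ and $\Gamma\ge1$, which are chosen in C.4 as functions of $a$. We may assume that $n$ is large in terms of $a$, since otherwise a multiple of the chart $(x_0,p_1,\dots,p_n)$ suffices. The symbol $\Delta$ denotes the difference of a quantity at two points.

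### C.1 Blocks

Let $J$ be the least integer with $4^J\ge\Gamma n^{1/4}$. Then $128^J=O(n^{7/8})$. For large $n$ we have $J>j_0$ and $128^J+2\cdot4^J\le n$. We divide the sticks as follows.

- The **tip** consists of the sticks $i\le n_0:=128^{j_0}$.
- For $j_0\le j<J$, **generation $j$** consists of the sticks $128^j<i\le128^{j+1}$, cut into consecutive blocks of length $4^j$.
- **Generation $J$** consists of the remaining sticks, cut into blocks of length $4^J$. The last block absorbs the remainder and has length less than $2\cdot4^J$.

Number the blocks $I_1,\dots,I_B$ in order. Their lengths satisfy $m_b\le m_{b+1}\le4m_b$. The **knot** $X_b$ is the position of the particle at which block $b$ starts. Put $X_{B+1}=x_n$ and $m_{B+1}=m_B$.

For any $x\in\mathbb R^{3N}$, let $p_i$ be the horizontal part of $x_i-x_{i-1}$. A bar denotes the mean over a block, and $|p|_b^2=\sum_{i\in I_b}|p_i|^2$. Define the linear map
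$$Lx=\Big((p_i)_{i\le n_0},\ \ (\sqrt{m_b}\,X_b)_{b\le B+1},\ \ \big(m_b(p_i-\bar p_b)\big)_{i\in I_b,\ b\le B}\Big).$$
We call these the tip, knot and shape parts. The target is the Euclidean space $E$ of such vectors whose shape part sums to zero in each block. Its dimension is
$$2n_0+3(B+1)+2(n-n_0-B)=2N+1+B.$$

**Lemma 2.** *For $x,x'\in U_a$,*
$$\sum_bm_b^2|\Delta p|_b^2\le4|L\Delta x|^2,\qquad\frac{|\Delta x|}{Cn_0}\le|L\Delta x|\le C4^J|\Delta x|.$$

*Proof.* The vector $m_b\bar p_b$ is the horizontal part of $X_{b+1}-X_b$. Hence
$$m_b^2|\Delta p|_b^2\le m_b^2\sum_{i\in I_b}|\Delta p_i-\Delta\bar p_b|^2+2m_b|\Delta X_b|^2+2m_{b+1}|\Delta X_{b+1}|^2.$$
Summing over $b$ gives the first claim.

Since $h$ is Lipschitz on $\{|p|\le a\}$, we have $|\Delta x_i|\le|\Delta X_b|+C\sqrt{m_b}\,|\Delta p|_b$ for $i\in I_b$. By the first claim, these particles contribute at most $C|L\Delta x|^2$ to $|\Delta x|^2$. The same estimate, run backward from $X_1$, bounds the contribution of $x_0,\dots,x_{n_0}$ by $Cn_0^2|L\Delta x|^2$.

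The last inequality follows from $m_b\le2\cdot4^J$ and $|\Delta p|\le2|\Delta x|$. $\square$

### C.2 Normal Displacement

Fix $x\in U_a$. Put $w_i=-\nabla h(p_i)$ and $\tau_b=(\bar w_b,1)\in\mathbb R^3$, with $\tau_0=\tau_1$. Let $v_b\in E$ have the following entries, and zeros elsewhere:

- $(\tau_{b-1}-\tau_b)/\sqrt{m_b}$ at knot $b$;
- $(w_i-\bar w_b)/m_b$ in the shape part of block $b$;
- if $b=B$, also $\tau_B/\sqrt{m_B}$ at knot $B+1$.

These vectors have disjoint supports, and $m_b|v_b|^2\le C$.

For tensions $g\in\mathbb R^B$, put $g_0=0$ and $d_b=(g_b-g_{b-1})/\sqrt{m_b}$. Write $[\tau]_b$ for the vector $\tau$ placed at knot $b$, and define
$$\nu_g=\sum_{b=1}^B\big(g_bv_b-d_b[\tau_{b-1}]_b\big).\tag{3}$$
Its entry at knot $b\le B$ is $(g_{b-1}\tau_{b-1}-g_b\tau_b)/\sqrt{m_b}$. Summation by parts gives, for $x'\in U_a$,
$$\langle\nu_g,L(x'-x)\rangle=\sum_bg_b\sum_{i\in I_b}\big(h(p_i')-h(p_i)-\nabla h(p_i)\cdot(p_i'-p_i)\big).\tag{4}$$
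In particular, $\nu_g$ is normal to $L(U_a)$ at $Lx$.

The vertical entry of $\nu_g$ at knot $b\le B$ is $-d_b$, so $\sum_b d_b^2\le|\nu_g|^2$. Since the $\tau_b$ are bounded, Eq. 3 then yields
$$c\,\mathcal E(g)\le|\nu_g|^2\le C\,\mathcal E(g),\qquad\mathcal E(g):=\sum_b\big(d_b^2+|v_b|^2g_b^2\big).\tag{5}$$

We diagonalize $\mathcal E$ by a backward recursion. Starting from $P_{B+1}=0$, set
$$A_b=|v_b|^2+P_{b+1},\qquad\theta_b=\frac1{1+m_bA_b},\qquad P_b=\theta_bA_b=\frac{1-\theta_b}{m_b}.$$
Since $m_bP_{b+1}\le1$, we have $c\le\theta_b\le1$. Given $s\in\mathbb R^B$, define
$$g_b=\theta_bg_{b-1}+\sqrt{m_b}\,s_b,\qquad\nu(x,s)=\nu_g,\qquad G_b(s)=\sum_{k\le b}\sqrt{m_k}\,s_k.\tag{6}$$
The vector $\nu(x,s)$ is linear in $s$. It is smooth in $x$ and depends on $x$ only through $p$.

**Lemma 3.** *For all $s$, we have $c|s|\le|\nu(x,s)|\le C|s|$. Suppose further that $|G_b(s)|\le H_b$ for a nondecreasing sequence $H_b$. Then $|g_b|\le2H_b$, and for $x,x'\in U_a$,*
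$$|\nu(x,s)-\nu(x',s)|^2\le C\sum_b\Big(\frac{H_b\eta_b}{m_b}\Big)^2,\tag{7}$$
*where $\eta_b=|\Delta p|_{b-1}+|\Delta p|_b$ and $|\Delta p|_0=0$.*

*Proof.* Expanding the squares gives
$$d_b^2+A_bg_b^2=s_b^2/\theta_b+P_bg_{b-1}^2.$$
On summing over $b$, the terms containing $P$ cancel, so $\mathcal E(g)=\sum_bs_b^2/\theta_b$. With Eq. 5, this proves the first claim.

Next,
$$G_b-g_b=\theta_b(G_{b-1}-g_{b-1})+(1-\theta_b)G_{b-1}.$$
So $G_b-g_b$ is a convex combination of $G_0=0,G_1,\dots,G_{b-1}$. This gives $|g_b|\le2H_b$.

For Eq. 7, let $\delta$ denote the derivative along the segment from $p$ to $p'$, with $s$ fixed. The segment stays in $\{|p_i|<a\}$. The definitions and the comparability of adjacent block lengths give
$$|\delta\tau_{b-1}|\le C\eta_b/\sqrt{m_b},\qquad|\delta v_b|\le C\eta_b/m_b.$$
Differentiating Eq. 3,
$$\delta\nu=\nu_{\delta g}+\sum_b\big(g_b\,\delta v_b-d_b[\delta\tau_{b-1}]_b\big).$$
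The summands have disjoint supports. Since $|d_b|\le4H_b/\sqrt{m_b}$, the $b$-th has norm at most $CH_b\eta_b/m_b$.

It remains to bound $\nu_{\delta g}$. Since $\delta\theta_b=-m_b\,\delta P_b$, the sequence $\delta g$ satisfies the recursion in Eq. 6 with $s_b$ replaced by
$$\sigma_b=-\sqrt{m_b}\,g_{b-1}\,\delta P_b.$$
Thus $|\nu_{\delta g}|\le C|\sigma|$. Moreover,
$$\delta P_b=\theta_b^2\big(2\langle v_b,\delta v_b\rangle+\delta P_{b+1}\big).$$
Unroll this recursion, and use $\theta_k\le1$ and the monotonicity of $H$. We obtain
$$|\sigma_b|\le4\sum_{k\ge b}K_{kb}\,H_k|\delta v_k|,\qquad K_{kb}:=|v_k|\,\theta_{b+1}\cdots\theta_k\sqrt{m_b}.$$
The lower triangular matrix $K$ represents the linear map $s\mapsto(|v_k|g_k)_k$. Its operator norm is at most $C$, because $\mathcal E(g)\le C|s|^2$ for every $s$. The same bound holds for $K^\top$, so
$$|\sigma|^2\le C\sum_kH_k^2|\delta v_k|^2.$$
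Integrating along the segment proves Eq. 7. $\square$

Call $s$ **admissible** if $|G_b(s)|\le\varepsilon m_b^2$ for all $b$, and put
$$\Phi(x,s)=Lx+\nu(x,s).$$

**Lemma 4.** *If $\varepsilon\in(0,1]$ is small enough in terms of $a$, then for $x,x'\in U_a$ and admissible $s,s'$,*
$$|L\Delta x|\le2|\Delta\Phi|,\qquad|\Delta s|\le C_1|\Delta\Phi|,\qquad|\Delta\Phi|\le C\big(|L\Delta x|+|\Delta s|\big).$$

*Proof.* By Lemma 3, $|g_b|\le2\varepsilon m_b^2$. Eq. 4, Taylor's theorem and Lemma 2 give
$$|\langle\nu(x,s),L\Delta x\rangle|\le C\varepsilon|L\Delta x|^2\le\tfrac14|L\Delta x|^2.$$
The same holds for $\nu(x',s')$. Hence $\langle\Delta\Phi,L\Delta x\rangle\ge\frac12|L\Delta x|^2$, which proves the first claim.

For the others, write
$$\Phi(x,s)-\Phi(x',s')=L(x-x')+\nu(x,s-s')+\big(\nu(x,s')-\nu(x',s')\big).$$
The middle term has norm comparable to $|\Delta s|$. The last has norm at most $C|L\Delta x|$, by Eq. 7 with $H_b=\varepsilon m_b^2$ and Lemma 2. Both remaining claims follow. $\square$

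### C.3 Allocation

For each stick $i\le128^J$ we define a linear functional $t_i$ on $E$. In the tip, $t_i$ is the first component of the $i$-th tip entry. Beyond the tip, the sticks $2k-1$ and $2k$ lie in one block. If $f$ denotes the shape part, put
$$(t_{2k-1},t_{2k})=(f_{2k}-f_{2k-1})/\sqrt2.$$
These functionals are orthonormal on $E$.

**Lemma 5.** *If $i\le128^j$ with $j\le J$, then $t_i(\Phi(x,s))$ depends only on $x$ and the entries of $s$ in generations before $j$. If $\varepsilon$ is small enough in terms of $a$ and $s$ is admissible, then $|t_i(\Phi(x,s))|\le3i^{2/7}$.*

*Proof.* The tip part of $\nu$ vanishes, so both claims hold in the tip. In block $b$, the shape part of $\nu$ is $g_b(w_i-\bar w_b)/m_b$, and $g_b$ depends only on $x$ and $s_1,\dots,s_b$. This gives the first claim.

For $i\in I_b$ we have $|t_i(Lx)|\le2m_b$ and $|t_i(\nu)|\le C\varepsilon m_b\le m_b$. Finally, $m_b\le i^{2/7}$ because $4=128^{2/7}$. $\square$

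We now fix $\varepsilon$. Let generation $j$ have $B_j$ blocks and $n_j$ sticks. The next lemma provides a weighted Haar basis.

**Lemma 6.** *The vectors in $\mathbb R^B$ supported on generation $j$ have an orthonormal basis $\psi_{j,1},\dots,\psi_{j,B_j}$ with the following property. If $|\beta_i|\le Ai^{2/7}$ for all $i$, then for all $b$,*
$$\Big|G_b\Big(\sum_i\beta_i\psi_{j,i}\Big)\Big|\le CA\sqrt{n_j}.$$

*Proof.* Let $\omega=(\sqrt{m_b})_b$, restricted to the generation, and take $\psi_{j,1}=\omega/|\omega|$. Bisect the list of blocks repeatedly into consecutive halves whose sizes differ by at most one. For each part that is split, take a unit vector supported on it that is orthogonal to $\omega$ and proportional to $\omega$ on each half. This gives an orthonormal basis, which we number in order of depth.

A vector at depth $k\ge0$ has index at most $2^{k+1}$. Its support contains at most $2B_j/2^k$ blocks, and hence at most $4n_j/2^k$ sticks. By Cauchy–Schwarz, its value under $G_b$ is at most $2\sqrt{n_j}\,2^{-k/2}$ in absolute value. This value is zero unless the support contains both $b$ and $b+1$, which happens for at most one vector at each depth. The total is therefore at most
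$$A\sqrt{n_j}\Big(1+2\sum_{k\ge0}2^{2(k+1)/7-k/2}\Big)\le CA\sqrt{n_j}.\qquad\square$$

To each basis vector we assign a stick, called its **address**:
$$\alpha(j,i)=2^j(2i-1)\quad(j<J),\qquad\alpha(J,i)=2i-1.$$
The $B$ addresses are distinct, since the power of two dividing an address identifies its generation.

We have $B_j=127\cdot32^j$ for $j<J$, and $B_J\le n/4^J\le64^J$. Hence
$$\alpha(j,i)\le2^{6j+8}\le128^{j'},\qquad j':=\lceil(6j+8)/7\rceil.\tag{8}$$
Here $j'\le j$ because $j\ge8$, and $j-j'\to\infty$ as $j\to\infty$.

### C.4 Proof of Theorem 3(i)

Put $\Lambda=2C_1$. Write $s^{(j)}$ for the part of $s$ in generation $j$. Write $s^{<j}$ for $s$ with generations $j,j+1,\dots$ set to zero, so that $s^{<j}=0$ for $j\le j_0$. For $j=j_0,\dots,J$ in turn, define
$$s^{(j)}(x)=\Lambda\sum_it_{\alpha(j,i)}\big(\Phi(x,s^{<j}(x))\big)\,\psi_{j,i}.\tag{9}$$
This defines a smooth map $s(x)$. By Lemma 5 and Eq. 8, the right side is unchanged if $s^{<j}$ is replaced by $s^{<j'}$ or by $s$.

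**Step 1: $s(x)$ is admissible.** We show by induction on $j$ that
$$|G_b(s(x))|\le\varepsilon16^j\qquad\text{for all }b\text{ in generation }j.\tag{10}$$
The induction hypothesis makes $s^{<j}(x)$ admissible. By Lemma 5, the $i$-th coefficient in Eq. 9 is at most $3\Lambda(2^{j+1}i)^{2/7}$ in absolute value if $j<J$, and at most $3\Lambda(2i)^{2/7}$ if $j=J$.

By Lemma 6, a generation $j<J$ contributes at most $C\Lambda2^{2j/7}128^{j/2}=C\Lambda2^{53j/14}$ to any $G_b$. Generation $J$ contributes at most $C\Lambda\sqrt n$. Summing the geometric series, for $b$ in generation $j$ we get
$$|G_b|\le C_2\Lambda\big(2^{53j/14}+\mathbf 1_{j=J}\sqrt n\big)\le C_2\Lambda\big(2^{-3j_0/14}+\Gamma^{-2}\big)16^j.$$
For $j_0$ and $\Gamma$ large enough in terms of $a$, this proves Eq. 10.

**Step 2: $s(x)$ is $4^{J+1}$-Lipschitz.** Put $S_j=|s^{<j}(x)-s^{<j}(x')|$. We show by induction that $S_j\le4^j|\Delta x|$ for $j\le J+1$. For $j\le j_0$ we have $S_j=0$.

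Use Eq. 9 with $s^{<j'}$ in place of $s^{<j}$. By Eq. 10, Lemma 3 applies to this truncation with $H_b=\varepsilon\min\{m_b^2,16^{j'}\}$. Since $H_b/m_b\le4^{j'}$, it gives
$$\big|\nu(x,s^{<j'}(x))-\nu(x',s^{<j'}(x'))\big|\le C\big(4^{j'}|\Delta x|+S_{j'}\big).$$
Also, the vector $(t_i(L\Delta x))_{i\le128^{j'}}$ has norm at most $C4^{j'}|\Delta x|$. By orthonormality of the $t_i$ and of the $\psi_{j,i}$,
$$S_{j+1}\le S_j+C_3\Lambda\big(4^{j'}|\Delta x|+S_{j'}\big)\le\big(4^j+2C_3\Lambda4^{j'}\big)|\Delta x|.$$
We take $j_0$ large enough that also $2C_3\Lambda4^{j'-j}\le3$ for all $j\ge j_0$. This closes the induction.

**Step 3: deleting the addressed coordinates.** Put $\Psi(x)=\Phi(x,s(x))$. Let $\Pi$ be the orthogonal projection of $E$ onto the $B$ coordinates $t_{\alpha(j,i)}$, and define
$$Q_0(x)=(I-\Pi)\Psi(x)\in\ker\Pi\cong\mathbb R^{2N+1}.$$
Lemmas 2 and 4, with Step 2, give
$$|\Delta Q_0|\le|\Delta\Psi|\le C4^J|\Delta x|\le C\Gamma n^{1/4}|\Delta x|.$$

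For the reverse bound, use Eq. 9 with $s$ in place of $s^{<j}$. It gives $|\Delta s|=\Lambda|\Pi\Delta\Psi|$. By Lemma 4 and the choice $\Lambda=2C_1$, we get $|\Pi\Delta\Psi|\le\frac12|\Delta\Psi|$. Therefore
$$|\Delta Q_0|\ge\tfrac12|\Delta\Psi|\ge\tfrac14|L\Delta x|\ge\frac{|\Delta x|}{Cn_0}.$$
Both $n_0$ and $\Gamma$ depend only on $a$. A constant multiple of $Q_0$ is the required map. $\square$

### C.5 Proof of Theorem 3(ii)

Let $o$ be a middle particle, let $\ell=\lfloor(N-1)/2\rfloor$, and let $x^*$ be the straight upward chain. Put $R=a/8$ and $\rho=\rho(R)$. The points of $\mathcal M$ within distance $4R$ of $x^*$ form a compact subset of $U_a$.

We show that $\kappa\ge2R/(\pi\rho)$, which implies the claim. If $\rho>R$, this follows from $\kappa\ge1$. So assume $\rho\le R$.

The map $Q$ is a local diffeomorphism, and a lift of a path is no longer than the path. Thus each segment of length at most $2R$ from $Q(x^*)$ lifts completely to a path from $x^*$, since the lift stays in the compact set above. As in John (1968), the endpoints of these lifts define a continuous map $F$ on the ball of radius $2R$ about $Q(x^*)$, with
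$$Q(F(q))=q,\qquad|F(q)-x^*|\le|q-Q(x^*)|.$$

On $U_a$, the configuration $x^-$ is determined by the positions of the two neighbors of $o$ and by the $p_i$ of the $n-2$ sticks not incident to $o$. These are $6+2(n-2)=2N$ continuous real functions. The Borsuk–Ulam theorem states that every continuous map $S^{2N}\to\mathbb R^{2N}$ identifies two antipodal points. Applying it to the sphere of radius $R$ about $Q(x^*)$, we obtain $q,q'$ with
$$|q-q'|=2R,\qquad F(q)^-=F(q')^-.$$

The configurations $F(q)$ and $F(q')$ differ only by turning $o$ about the line through its neighbors. By Lemma 1, the circle traced in this way has radius at most $\rho$. It stays within $R+2\rho\le3R$ of $x^*$, and so lies in $U_a$. Integrating $dQ$ along its shorter arc gives $2R\le\kappa\pi\rho$. $\square$
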